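\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{A Simple Analysis of Efficient Alternating Minimization for Weighted Low Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

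\begin{abstract}
In the recovery version of weighted low rank approximation, we receive non-negative weights $W\in\R^{n\times n}$ and a noisy copy $M=M^*+N$ of an incoherent rank-$k$ matrix $M^*$, and we want to estimate $M^*$. Song, Ye, Yin and Zhang proved that alternating minimization with sketched regressions reaches spectral error $O(\alpha^{-1}k\tau)\|W\circ N\|+\epsilon$ in time $\wt O((\|W\|_0k+nk^3)\log(1/\epsilon))$. Here $\tau$ is the condition number of $M^*$ and $\alpha$ measures the non-degeneracy of $W$. We give a short, self-contained proof of their theorem, for the same algorithm. The earlier analysis counts the ill-conditioned rows and the clipped rows of each update. We replace both counts by one inequality that holds for every row, and we sum it using one consequence of the spectral gap of $W$. The shorter argument also proves more. The gap condition no longer depends on $n$, which answers a question of those authors, and the error improves to $O(\alpha^{-1}\sqrt k)\|W\circ N\|+\epsilon$ in Frobenius norm.
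\end{abstract}

\section{Introduction}

Weighted low rank approximation asks for a rank-$k$ matrix $XY^\top$ that fits a given $M\in\R^{n\times n}$, where a weight $W_{i,j}\geq0$ says how much entry $(i,j)$ matters. Equal weights give a problem solved by the singular value decomposition (SVD), and Boolean weights give matrix completion. For general weights the problem is NP-hard already when $k=1$~\cite{gg11}. A popular heuristic is alternating minimization, which fixes one factor, solves a least squares problem for the other, and repeats.

Guarantees for this heuristic are known when $M=M^*+N$ for an incoherent rank-$k$ matrix $M^*$. For matrix completion with fresh random samples in each round, \cite{jns13,h14} analyze it as a perturbed power method. Li, Liang and Risteski~\cite{llr16} handle a fixed weight matrix that is spectrally close to the all-ones matrix, by clipping the long rows of each iterate. Song, Ye, Yin and Zhang~\cite{syyz25} show that the regressions may be solved approximately by sketching, as was done for noiseless completion in~\cite{gsyz24}. This lowers the leading cost of an iteration from $\|W\|_0k^2$ to $\|W\|_0k$, where $\|W\|_0$ is the number of nonzero weights.

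The algorithm of~\cite{syyz25} is short, but its analysis is long. Some of the $n$ regressions in an update can be ill-conditioned, and the proof bounds their number by a combinatorial argument from~\cite{llr16}. That argument brings in the largest row sum of $W$, which leads to a gap condition that shrinks polynomially with $n$. This suggests a question:
\begin{center}
{\it Can alternating minimization be analyzed without counting its ill-conditioned rows?}
\end{center}
We show that it can, and we obtain the main theorem of~\cite{syyz25} in a stronger form.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:syyz}]
Under the hypotheses of \cite[Theorem~4.6]{syyz25}, Algorithm~\ref{alg:main} takes $\wt O((\|W\|_0k+nk^3)\log(1/\epsilon))$ time. With probability at least $1-3/n^2$, its output $\wt M$, of rank at most $k$, satisfies
\begin{align*}
\|\wt M-M^*\|_F\leq 30\,\alpha^{-1}\sqrt k\,\|W\circ N\|+\epsilon .
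\end{align*}
Moreover, the gap condition can be weakened to $\|W-\one\one^\top\|\leq\gamma n$ with $\gamma=10^{-4}\alpha/(\mu k^{1.5}\tau^2)$, where $\mu$ is the incoherence of $M^*$.
\end{theorem}

\begin{algorithm}[!ht]
\caption{The algorithm of~\cite{syyz25}. \textsc{Clip} sets to zero each row of norm greater than $2\sqrt{\mu k/n}$. \textsc{QR} returns the $n\times k$ orthonormal factor of a QR decomposition. \textsc{Regress} is Algorithm~\ref{alg:regress}.}
\label{alg:main}
\begin{algorithmic}[1]
\State $Z\gets\textsc{QR}(G)$, where $G\in\R^{n\times k}$ has independent standard Gaussian entries
\State Repeat $q$ times: $Z\gets\textsc{QR}((W\circ M)^\top((W\circ M)Z))$
\State $Y_0\gets\textsc{QR}(\textsc{Clip}(Z))$
\For{$t=1$ to $T$}
\State $\wh X_t\gets\textsc{Clip}(\textsc{Regress}(M,W,Y_{t-1}))$, \quad $X_t\gets\textsc{QR}(\wh X_t)$
\State $\wh Y_t\gets\textsc{Clip}(\textsc{Regress}(M^\top,W^\top,X_t))$, \quad $Y_t\gets\textsc{QR}(\wh Y_t)$
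\EndFor
\State \Return $\wt M=\wh X_TY_{T-1}^\top$, in factored form
\end{algorithmic}
\end{algorithm}

\begin{remark}
Our contribution is the analysis, and it uses no lemma of~\cite{llr16,gsyz24,syyz25} as a black box. Beyond elementary linear algebra and probability, it needs only the three standard inequalities in Fact~\ref{fac:standard}. Statement numbers for~\cite{syyz25} refer to its revised arXiv version, which initializes by subspace iteration.
\end{remark}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the notation and the model. Section~\ref{sec:overview} explains the idea. Section~\ref{sec:results} states the results and compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes. The appendix contains all proofs.

\section{Preliminary}\label{sec:prelim}

We set up notation in Section~\ref{sub:notation}, recall the sketch in Section~\ref{sub:sketch}, and list the assumptions in Section~\ref{sub:background}.

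\subsection{Notation}\label{sub:notation}

Throughout, $n\geq2$. For a matrix $A$, the column vector $A_{i,:}$ is its $i$-th row. We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, $\|A\|_\infty$ for the largest absolute entry, and $\|A\|_{2,\infty}:=\max_i\|A_{i,:}\|_2$. The symbol $\circ$ is the entrywise product, and $D_i:=\diag(W_{i,:})$. Running times count arithmetic operations. As in~\cite{syyz25}, $\wt O$ hides factors polynomial in $\log n$ and $\log\log(1/\epsilon)$.

A \emph{frame} is an $n\times k$ matrix with orthonormal columns. For frames $Y$ and $V$, let
\begin{align*}
\Pi_Y:=I-YY^\top,\qquad d(Y,V):=\|\Pi_YV\|_F .
\end{align*}
Since $d(Y,V)^2=k-\|Y^\top V\|_F^2=\frac12\|YY^\top-VV^\top\|_F^2$, the function $d$ is symmetric and obeys the triangle inequality. For a unit vector $z$ we have $\|V^\top Yz\|_2^2=1-\|\Pi_VYz\|_2^2$, so
\begin{align}\label{eq:cos}
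d(Y,V)\leq 1/2\quad\Longrightarrow\quad\sigma_{\min}(V^\top Y)\geq\sqrt{3/4}\geq 3/4 .
\end{align}

\subsection{Sketching}\label{sub:sketch}

Let $\ell$ be a power of two, let $H\in\{\pm1\}^{\ell\times\ell}$ be the Hadamard matrix, and let $\Xi$ be a diagonal matrix of independent uniform signs. An {\sf SRHT} matrix $S\in\R^{m\times\ell}$ consists of $m$ independent uniformly random rows of $m^{-1/2}H\Xi$. Applying it to a vector costs $O(\ell\log\ell+m)$. The next property is well known~\cite{ac09,t11}, and we include its usual proof.

\begin{lemma}[Subspace embedding]\label{lem:srht}
Let $\ell\leq2n$ and $p\in(0,1)$, and fix a subspace of $\R^\ell$ of dimension at most $k+1$. If $m\geq Ck\log^2(n/p)$ for a large absolute constant $C$, then with probability at least $1-p$, every $v$ in the subspace satisfies $\frac23\|v\|_2^2\leq\|Sv\|_2^2\leq\frac43\|v\|_2^2$.
\end{lemma}

\subsection{Background on Weighted Low Rank Approximation}\label{sub:background}

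The following model, from~\cite{llr16,syyz25}, is in force in all statements below.

\begin{assumption}\label{ass:main}
Let $W\in\R_{\geq0}^{n\times n}$ and $M=M^*+N$. The matrix $M^*$ has rank $k$ and SVD $U\Sigma V^\top$, with $\sigma_{\max}(\Sigma)=1$ and $\sigma_{\min}(\Sigma)=1/\tau$. Write $\delta:=\|W\circ N\|$ and $r:=\sqrt{\mu k/n}$. For some $\gamma\in[0,1]$ and $\alpha\in(0,1]$, we have:
\begin{enumerate}
\item Incoherence: $\|U\|_{2,\infty}\leq r$ and $\|V\|_{2,\infty}\leq r$. This forces $\mu\geq1$.
\item Spectral gap: $\|W-\one\one^\top\|\leq\gamma n$.
\item Non-degeneracy: $V^\top\diag(W_{i,:})V\succeq\alpha I$ and $U^\top\diag(W_{:,i})U\succeq\alpha I$ for all $i\in[n]$.
\end{enumerate}
\end{assumption}

The earlier papers also bound the matrices in the third item from above, which we do not need. The assumption is unchanged when $M^*$, $N$ and $W$ are transposed, so it is enough to study the update of $X$.

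\section{Technical Overview}\label{sec:overview}

Suppose the current frame $Y$ is close to $V$. The update should return nearly $M^*Y$, whose columns span the same space as $U$. Row $i$ of the update solves a regression with Gram matrix $Y^\top D_iY$. The difficulty is that the model bounds $V^\top D_iV$ from below, and this does not carry over to $Y$. A nearby frame may even vanish on the support of $D_i$. For this reason \cite{llr16,syyz25} count the rows whose Gram matrix has a small eigenvalue.

We instead expand the Gram matrix along $Y=VV^\top Y+\Pi_VY$. The term quadratic in $\Pi_VY$ is positive semidefinite, because the weights are non-negative, so we may discard it. What remains gives
\begin{align*}
\lambda_{\min}(Y^\top D_iY)\geq\tfrac34\alpha-2h_i,\qquad\text{where } h_i:=\|V^\top D_i\Pi_VY\|_F .
\end{align*}
If $h_i\leq\alpha/4$, the regression is well-conditioned, and the normal equations bound its error. If $h_i>\alpha/4$, clipping still keeps the error below $3r$, which is less than $12rh_i/\alpha$. So adding $12rh_i/\alpha$ to the well-conditioned bound makes it valid for \emph{every} row.

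It remains to sum over the rows. Apart from the noise, the bound involves only $V^\top D_i\Pi_VY$ and $Y^\top D_i\Pi_YV$. Both have the form $A^\top D_iB$, where $A$ has short rows, $A^\top B=0$ and $\|B\|_F=d(Y,V)$. The spectral gap bounds such a family in $\ell_2$ by a single matrix multiplication. The same estimate shows that $W\circ M$ is close to $M^*$, which is what the initialization needs.

Finally, we measure all progress by $d$. This distance depends only on subspaces, so we never align bases by a rotation. It is also stated in the Frobenius norm, where clipping cannot increase the error.

\section{Our Results}\label{sec:results}

Section~\ref{sub:regression} treats the solver, and Section~\ref{sub:robust} treats the update and the initialization. Section~\ref{sub:main} states the main theorem, and Section~\ref{sub:compare} relates it to earlier work.

\subsection{Weighted Multiple Response Regression}\label{sub:regression}

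We ask the solver to be accurate only on well-conditioned rows, as in~\cite{syyz25}.

\begin{definition}
A matrix $\vec X\in\R^{n\times k}$ is \emph{$\eta$-accurate} for a frame $Y$ if, for each $i$ with $Y^\top D_iY\succeq\frac\alpha4I$,
\begin{align*}
\|\vec X_{i,:}-\wt x_i\|_2\leq\eta/\sqrt n,\qquad\text{where }\wt x_i:=\arg\min_{x\in\R^k}\|D_i^{1/2}(Yx-M_{i,:})\|_2 .
\end{align*}
\end{definition}

\begin{algorithm}[!ht]
\caption{$\textsc{Regress}(M,W,Y)$, the solver of~\cite{gsyz24,syyz25}, which is based on~\cite{rt08}. Its parameters are a step count $J$ and a failure probability $p$.}
\label{alg:regress}
\begin{algorithmic}[1]
\For{$i=1$ to $n$}
\State $(A,b)\gets(D_i^{1/2}Y,\ D_i^{1/2}M_{i,:})$, keeping only the rows of nonzero weight
\State Pad $A$ and $b$ with zero rows up to the next power of two
\State Draw a fresh {\sf SRHT} matrix $S$ with $m=\lceil Ck\log^2(n/p)\rceil$ rows, and factor $SA=QR$
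\State If $R$ is singular, set $\vec X_{i,:}\gets0$ and go to the next $i$
\State $z_0\gets Q^\top Sb$
\State $z_{j+1}\gets z_j+F^\top(b-Fz_j)$ for $0\leq j<J$ \Comment{$F:=AR^{-1}$ is applied but never formed}
\State $\vec X_{i,:}\gets R^{-1}z_J$
\EndFor
\State \Return $\vec X$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Solver]\label{lem:solver}
Let $Y$ be a frame, let $\eta\in(0,1)$, and let
\begin{align}\label{eq:J}
J\geq\log_2\big(9n^{1.5}(1+\|N\|_\infty)/(\sqrt\alpha\,\eta)\big).
\end{align}
Then Algorithm~\ref{alg:regress} takes $O((\|W\|_0k+nk^3)(J+\log^2(n/p)))$ time, and its output is $\eta$-accurate for $Y$ with probability at least $1-np$.
\end{lemma}

\subsection{Robustness Analysis for Approximate Update}\label{sub:robust}

The algorithm maintains the following invariant.

\begin{definition}
A frame $Y$ is \emph{good for $V$} if $d(Y,V)\leq1/2$ and $\|Y\|_{2,\infty}\leq4\tau r$. Frames good for $U$ are defined in the same way.
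\end{definition}

\begin{lemma}[Key lemma]\label{lem:update}
If $Y$ is good for $V$ and $\vec X$ is $\eta$-accurate for $Y$, then
\begin{align*}
\|\textsc{Clip}(\vec X)-M^*Y\|_F\leq\frac{28\gamma\mu k\tau}{\alpha}\,d(Y,V)+\frac{4\sqrt k\,\delta}{\alpha}+\eta .
\end{align*}
\end{lemma}

To start the iteration and to make it contract, we require
\begin{align}\label{eq:small}
\gamma\leq10^{-4}\cdot\frac{\alpha}{\mu k^{1.5}\tau^2}\qquad\text{and}\qquad\delta\leq10^{-4}\cdot\frac{\alpha}{\sqrt k\,\tau}.
\end{align}

\begin{lemma}[Initialization]\label{lem:init}
If Eq.~\eqref{eq:small} holds and $q\geq\frac12\ln n$, then $Y_0$ is good for $V$ with probability at least $1-2/n^2$.
\end{lemma}

\subsection{Main Result}\label{sub:main}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:main} and Eq.~\eqref{eq:small} hold. Let $\epsilon\in(0,1/2]$ and $0<\eta\leq10^{-4}/\tau$. Run Algorithm~\ref{alg:main} with $q\geq\frac12\ln n$, $T\geq\log_4(5/\epsilon)$, $p\leq1/(2n^3T)$ and $J$ as in Eq.~\eqref{eq:J}. The output has rank at most $k$, and with probability at least $1-3/n^2$,
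\begin{align*}
\|\wt M-M^*\|_F\leq24\,\alpha^{-1}\sqrt k\,\delta+6\eta+\epsilon .
\end{align*}
The running time is $O((\|W\|_0k+nk^3)(q+TJ+T\log^2(n/p)))$.
\end{theorem}

The theorem of~\cite{syyz25} is a special case. In its statement, $\|W\|_{\infty,1}$ is the largest row or column sum of $W$, $c$ is a sufficiently small absolute constant, and $c_0\in[1/6,1/2]$. The factor $\poly(k,\tau,\mu)$ is the one chosen in the proof of~\cite[Lemma~J.1]{syyz25}, which is at least $3\cdot10^5\mu^{1.5}k^2\tau^2$.

\begin{corollary}[Theorem~4.6 of~\cite{syyz25}]\label{cor:syyz}
Suppose that Assumption~\ref{ass:main} holds with $\alpha\geq1/\poly(n)$ and $\|N\|_\infty\leq\poly(n)$. With $\omega:=(n/\|W\|_{\infty,1})^{1/2}$, suppose that
\begin{align*}
\gamma\leq\frac{\alpha^{1.5}}{100\poly(k,\tau,\mu)\,n^{c_0}},\qquad
\frac1{\poly(n)}\leq\delta\leq\frac{c\,\alpha^2\omega}{\sqrt\mu\,k^2\tau},\qquad
10\tau(\gamma\mu k+\delta)\leq\frac{c\,\alpha\,\omega}{\sqrt\mu\,k^{1.5}} .
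\end{align*}
Then Algorithm~\ref{alg:main} with $O(\log(1/\epsilon))$ iterations takes $\wt O((\|W\|_0k+nk^3)\log(1/\epsilon))$ time in total. Its output has rank at most $k$, and with probability $1-O(1/n^2)$,
\begin{align*}
\|\wt M-M^*\|\leq O(\alpha^{-1}k\tau)\|W\circ N\|+\epsilon .
\end{align*}
\end{corollary}

\subsection{Comparisons with Recent Works}\label{sub:compare}

The only earlier proof of Corollary~\ref{cor:syyz} that we know is the one in~\cite{syyz25}, which builds on~\cite{llr16}. Ours is simpler in four ways.
\begin{itemize}
\item \emph{No counting.} Lemma~F.1 of~\cite{syyz25} picks out the long rows of the difference between $Y$ and a rotation of $V$. It then picks out the rows of $W$ that put much weight on them, and compares the two sets by expander mixing. Lemma~D.9 there counts the clipped rows separately. The single inequality~\eqref{eq:row} replaces all of this, and $\|W\|_{\infty,1}$ never enters.
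\item \emph{One mixing estimate.} Lemmas~F.1, F.2 and~G.2 of~\cite{syyz25} use the spectral gap through three separate arguments. Lemma~\ref{lem:mixing} serves all three purposes.
\item \emph{One distance.} The earlier proof moves among the sine, cosine and tangent of a principal angle and a distance minimized over rotations. It imports conversion lemmas from~\cite{gsyz24} and uses Wedin's theorem. We use only $d$ and Eq.~\eqref{eq:cos}.
\item \emph{No error conversion.} The earlier proof imports a bound on the cost reached by the solver and converts it into a bound on the solution. We read the latter directly from the iteration.
\end{itemize}

Several ingredients are borrowed. The comparison of the update with $M^*Y$ is the power method view of~\cite{jns13,h14}. The insight that, with clipping, the regressions need to be well-conditioned only on average is from~\cite{llr16}. Lemma~\ref{lem:mixing} is a general form of the computation in~\cite[Lemmas~5 and~11]{llr16}, and related deterministic estimates appear in~\cite{bj14,cl19}. The arguments for clipping, QR and the Gaussian start are condensed from~\cite{llr16,syyz25}, and the bound for subspace iteration is standard~\cite{hmt11}. What we add is the bound~\eqref{eq:gram} and its use in~\eqref{eq:row}. A different treatment of ill-conditioned rows appears in~\cite{glz17}, which counts them using fresh random regular graphs.

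Theorem~\ref{thm:main} also settles the question in~\cite[Section~5]{syyz25} of whether the gap can be independent of $n$. For sampled weights with $\gamma=\Theta(\sqrt{n/\|W\|_0})$, our gap condition asks for $\Omega(\alpha^{-2}\mu^2k^3\tau^4n)$ nonzero weights, while theirs asks for $\Omega(n^{4/3})$. For exact updates and an exact SVD, the condition stated in~\cite[Theorem~1]{llr16} is already independent of $n$ when the row sums of $W$ are $O(n)$, and it has a smaller power of $\tau$ than ours. Theorem~\ref{thm:main} assumes nothing further about row sums. It also allows $N=0$, where $\eta=10^{-4}\epsilon/\tau$ gives error at most $2\epsilon$ with $J=O(\log(n\tau/(\alpha\epsilon)))$.

\section{Conclusion}\label{sec:conclusion}

We have reproved the guarantee of~\cite{syyz25} for fast alternating minimization, with weaker hypotheses and a smaller error. Non-negativity of the weights reduces the conditioning of each regression to one cross term, and clipping lets us charge the error of an ill-conditioned row to that term. We do not know whether the factor $\tau^2$ in our gap condition is necessary for this algorithm.

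\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{app:tools} proves two short tools. Sections~\ref{app:solver}, \ref{app:update} and~\ref{app:init} analyze the solver, the update and the initialization. Section~\ref{app:main} combines them.

\section{Basic Tools}\label{app:tools}

\begin{fact}\label{fac:standard}
We use the following standard inequalities.
\begin{itemize}
\item Weyl: $|\sigma_j(A)-\sigma_j(B)|\leq\|A-B\|$ for matrices of the same size and every $j$.
\item Hoeffding: for a unit vector $a$ and a vector $\xi$ of independent uniform signs, $\Pr[\langle a,\xi\rangle^2>\lambda]\leq2\exp(-\lambda/2)$.
\item Matrix Chernoff (a special case of~\cite[Theorem~1.1]{t12}): let $K_1,\dots,K_m$ be independent $s\times s$ positive semidefinite matrices with mean $I$ and norm at most $\rho$. Then $\Pr[\|\frac1m\sum_jK_j-I\|>\frac13]\leq2s\exp(-m/(27\rho))$.
\end{itemize}
\end{fact}

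\begin{lemma}[Mixing]\label{lem:mixing}
For any matrices $A$ and $B$ with $n$ rows,
\begin{align*}
\Big(\sum_{i=1}^n\|A^\top D_iB-A^\top B\|_F^2\Big)^{1/2}\leq\gamma n\,\|A\|_{2,\infty}\|B\|_F .
\end{align*}
\end{lemma}
\begin{proof}
Let row $j$ of the matrix $K$ list the entries of $A_{j,:}B_{j,:}^\top$, so that $\|K\|_F\leq\|A\|_{2,\infty}\|B\|_F$. Since $A^\top D_iB-A^\top B=\sum_j(W_{i,j}-1)A_{j,:}B_{j,:}^\top$, the left side equals $\|(W-\one\one^\top)K\|_F\leq\gamma n\|K\|_F$.
\end{proof}

\begin{lemma}[Clipping and QR]\label{lem:clip}
Let $Z,L\in\R^{n\times k}$ with $\|L\|_{2,\infty}\leq r$. Let $\wh Z:=\textsc{Clip}(Z)$, $X:=\textsc{QR}(\wh Z)$ and $e:=\|\wh Z-L\|_F$.
\begin{itemize}
\item Part 1. For every $i$, $\|\wh Z_{i,:}-L_{i,:}\|_2\leq\min\{3r,\ \|Z_{i,:}-L_{i,:}\|_2\}$.
\item Part 2. If $e<\sigma_{\min}(L)$, then $\|\Pi_XL\|_F\leq e$ and $\|X\|_{2,\infty}\leq2r/(\sigma_{\min}(L)-e)$.
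\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Rows of $\wh Z$ have norm at most $2r$, which gives the bound $3r$. A row changed by clipping was at distance more than $2r-r=r$ from $L_{i,:}$, and afterwards it is at distance $\|L_{i,:}\|_2\leq r$.

{\bf Proof of Part 2.} Write $\wh Z=XR$. The first bound follows from $\Pi_XL=\Pi_X(L-\wh Z)$. The second follows from $\sigma_{\min}(R)=\sigma_{\min}(\wh Z)\geq\sigma_{\min}(L)-e$ and $X=\wh ZR^{-1}$.
\end{proof}

\section{Weighted Multiple Response Regression Solver}\label{app:solver}

\begin{proof}[Proof of Lemma~\ref{lem:srht}]
Let $B\in\R^{\ell\times s}$ be an orthonormal basis of the subspace, and let $\lambda:=2\ln(4\ell s/p)$. By Hoeffding's inequality, with probability at least $1-p/2$ every entry of $H\Xi B$ has square at most $\lambda$. Fix such a $\Xi$. Since $H^\top H=\ell I$, the matrix $(SB)^\top SB$ is an average of $m$ independent positive semidefinite matrices with mean $I$ and norm at most $s\lambda$. For large $C$ we have $m\geq27s\lambda\ln(4s/p)$. So the matrix Chernoff bound gives $\|(SB)^\top SB-I\|\leq1/3$ with probability at least $1-p/2$.
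\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
Fix $i$ with $A^\top A=Y^\top D_iY\succeq\frac\alpha4I$. With probability at least $1-p$, the conclusion of Lemma~\ref{lem:srht} holds on the span of $b$ and the columns of $A$. Then $R$ is invertible. Since $SF=Q$ has orthonormal columns, $\frac34I\preceq F^\top F\preceq\frac32I$.

Let $z^*:=R\wt x_i$, so that $Fz^*$ is the orthogonal projection of $b$ onto the range of $A$. Then
\begin{align*}
z_{j+1}-z^*=(I-F^\top F)(z_j-z^*),\qquad\|I-F^\top F\|\leq1/2 .
\end{align*}
Both $\|z_0\|_2\leq\|Sb\|_2$ and $\|z^*\|_2=\|SFz^*\|_2$ are at most $\sqrt{4/3}\,\|b\|_2$. Therefore
\begin{align*}
\tfrac{\sqrt\alpha}{2}\,\|\vec X_{i,:}-\wt x_i\|_2\leq\|A(\vec X_{i,:}-\wt x_i)\|_2=\|F(z_J-z^*)\|_2\leq3\cdot2^{-J}\|b\|_2 .
\end{align*}
The entries of $W$ sum to at most $(1+\gamma)n^2\leq2n^2$, and $\|M^*\|_\infty\leq1$. So $\|b\|_2\leq1.5\,n(1+\|N\|_\infty)$, and Eq.~\eqref{eq:J} gives $\|\vec X_{i,:}-\wt x_i\|_2\leq\eta/\sqrt n$. A union bound over $i$ proves accuracy.

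A row with $\ell$ nonzero weights costs $O(\ell k\log n+mk^2)$ for the sketch and its factorization, and $O(\ell k+k^2)$ for each of the $J$ steps. Summing over the rows gives the running time.
\end{proof}

\section{Key Property for Robust Update}\label{app:update}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Let $\wh X:=\textsc{Clip}(\vec X)$. Row $i$ of $M^*Y$ is $x_i^*:=Y^\top V\Sigma U_{i,:}$, which has norm at most $r$. So Lemma~\ref{lem:clip} applies with $L=M^*Y$. Define
\begin{align*}
g_i:=Y^\top D_i(M_{i,:}-Yx_i^*),\qquad h_i:=\|V^\top D_i\Pi_VY\|_F .
\end{align*}
We claim that every row satisfies
\begin{align}\label{eq:row}
\|\wh X_{i,:}-x_i^*\|_2\leq\frac4\alpha\big(\|g_i\|_2+3rh_i\big)+\frac{\eta}{\sqrt n}.
\end{align}

{\bf Case 1: $h_i>\alpha/4$.} The right side exceeds $3r$, so Part~1 of Lemma~\ref{lem:clip} gives the claim.

{\bf Case 2: $h_i\leq\alpha/4$.} For a unit vector $z$, write $Yz=Va+w$ with $a:=V^\top Yz$ and $w:=\Pi_VYz$. By Eq.~\eqref{eq:cos}, $\frac34\leq\|a\|_2^2\leq1$. Hence
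\begin{align}\label{eq:gram}
z^\top Y^\top D_iYz
= &~ a^\top V^\top D_iVa+2a^\top(V^\top D_i\Pi_VY)z+w^\top D_iw\notag\\
\geq &~ \tfrac34\alpha-2h_i+0\notag\\
\geq &~ \alpha/4,
\end{align}
where the second step bounds the three terms by non-degeneracy, the definition of $h_i$, and $D_i\succeq0$. The normal equations say that $Y^\top D_iY(\wt x_i-x_i^*)=g_i$, so $\|\wt x_i-x_i^*\|_2\leq4\|g_i\|_2/\alpha$. Accuracy gives $\|\vec X_{i,:}-\wt x_i\|_2\leq\eta/\sqrt n$. By Part~1 of Lemma~\ref{lem:clip}, clipping does not increase the distance to $x_i^*$, and the claim follows.

{\bf Summing over the rows.} Since $M_{i,:}-Yx_i^*=\Pi_YV\Sigma U_{i,:}+N_{i,:}$, we have
\begin{align*}
g_i=(Y^\top D_i\Pi_YV)\,\Sigma U_{i,:}+((W\circ N)Y)_{i,:} .
\end{align*}
Here $\|\Sigma U_{i,:}\|_2\leq r$ and $\|(W\circ N)Y\|_F\leq\sqrt k\,\delta$. Apply Lemma~\ref{lem:mixing} with $(A,B)=(Y,\Pi_YV)$ and with $(A,B)=(V,\Pi_VY)$. In both cases $A^\top B=0$ and $\|B\|_F=d(Y,V)$, so
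\begin{align*}
\Big(\sum_i\|g_i\|_2^2\Big)^{1/2}\leq r\cdot\gamma n\cdot4\tau r\cdot d(Y,V)+\sqrt k\,\delta,\qquad
\Big(\sum_ih_i^2\Big)^{1/2}\leq\gamma n\cdot r\cdot d(Y,V).
\end{align*}
Now take the $\ell_2$ norm of Eq.~\eqref{eq:row} over $i$. Since $nr^2=\mu k$, the triangle inequality gives
\begin{align*}
\|\wh X-M^*Y\|_F\leq\frac4\alpha\Big((4\tau+3)\gamma\mu k\,d(Y,V)+\sqrt k\,\delta\Big)+\eta ,
\end{align*}
and $4\tau+3\leq7\tau$ finishes the proof.
\end{proof}

\section{Fast SVD Initialization}\label{app:init}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $A:=W\circ M$ have singular values $s_1\geq\dots\geq s_n$, and put $s_{n+1}:=0$. Let the frame $P$ hold its top $k$ right singular vectors.

{\bf $P$ is close to $V$.} For a unit vector $y$, entry $i$ of $(W\circ M^*-M^*)y$ is $U_{i,:}^\top\Sigma(V^\top D_iy-V^\top y)$. By Lemma~\ref{lem:mixing}, this vector has norm at most $r\cdot\gamma nr=\gamma\mu k$. So Eq.~\eqref{eq:small} gives
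\begin{align*}
\theta:=\|A-M^*\|\leq\gamma\mu k+\delta\leq2\cdot10^{-4}/(\sqrt k\,\tau).
\end{align*}
By Weyl's inequality, $s_{k+1}\leq\theta$ and $s_k\geq1/\tau-\theta>0$. Thus $s_{k+1}/s_k\leq1/4999\leq\exp(-8.5)$. Also, since $V^\top=\Sigma^{-1}U^\top M^*$ and $\|A\Pi_P\|=s_{k+1}$,
\begin{align*}
d(P,V)\leq\sqrt k\,\|V^\top\Pi_P\|\leq\sqrt k\,\tau\,\|M^*\Pi_P\|\leq\sqrt k\,\tau(\theta+s_{k+1})\leq4\cdot10^{-4}.
\end{align*}

{\bf $Z$ is close to $P$.} The $k\times k$ matrix $\Gamma:=P^\top G$ has independent standard Gaussian entries, so it is almost surely invertible. The norm of row $j$ of $\Gamma^{-1}$ is the reciprocal of the distance from column $j$ of $\Gamma$ to the span of the other columns. This distance is distributed as $|\mathcal N(0,1)|$, so it is below $n^{-3}$ with probability at most $n^{-3}$. By a union bound over $j$ and Markov's inequality for $\|G\|_F^2$, with probability at least $1-2/n^2$,
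\begin{align*}
\|\Gamma^{-1}\|\leq n^{3.5}\qquad\text{and}\qquad\|G\|\leq n^2 .
\end{align*}
On this event, each vector $z=(A^\top A)^qGx$ satisfies
\begin{align*}
\|z\|_2\geq\|P^\top z\|_2\geq s_k^{2q}\,n^{-3.5}\|x\|_2,\qquad\|\Pi_Pz\|_2\leq s_{k+1}^{2q}\,n^2\|x\|_2 .
\end{align*}
In particular $(A^\top A)^qG$ has rank $k$, so it has the same column span as the final frame $Z$ in Algorithm~\ref{alg:main}. Applying the two bounds to the $k$ columns of $Z$ gives
\begin{align*}
d(P,Z)\leq\sqrt k\,n^{5.5}\exp(-17q)\leq n^{-2.5}\leq1/5 .
\end{align*}
By the triangle inequality, $d(Z,V)\leq1/4$.

{\bf $Y_0$ is good.} Apply Lemma~\ref{lem:clip} with $L:=V(V^\top Z)$, whose rows have norm at most $r$. Part~1 gives $e\leq\|Z-L\|_F=d(Z,V)\leq1/4$, and Eq.~\eqref{eq:cos} gives $\sigma_{\min}(L)=\sigma_{\min}(V^\top Z)\geq3/4$. By Part~2, $\|Y_0\|_{2,\infty}\leq4r$ and $d(Y_0,V)\leq\frac43\|\Pi_{Y_0}L\|_F\leq1/3$.
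\end{proof}

\section{Proof of Main Result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of the $2T$ calls to \textsc{Regress} draws fresh sketches, so Lemma~\ref{lem:solver} applies to it conditionally on the past. Together with Lemma~\ref{lem:init}, this shows that with probability at least $1-2/n^2-2Tnp\geq1-3/n^2$, the frame $Y_0$ is good and all calls are $\eta$-accurate. Assume this event. Let $\nu:=4\sqrt k\,\delta/\alpha+\eta$, and note that $\nu\leq1/(8\tau)$.

{\bf One half step.} Let $Y$ be good for $V$, and let $\wh X$ and $X$ be computed from it. By Lemma~\ref{lem:update} and Eq.~\eqref{eq:small},
\begin{align}\label{eq:e}
e:=\|\wh X-M^*Y\|_F\leq\frac{d(Y,V)}{4\tau}+\nu\leq\frac1{4\tau}.
\end{align}
By Eq.~\eqref{eq:cos}, the matrix $L:=M^*Y=U\Sigma(V^\top Y)$ has $\sigma_{\min}(L)\geq3/(4\tau)$. So Part~2 of Lemma~\ref{lem:clip} gives $\|X\|_{2,\infty}\leq4\tau r$ and
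\begin{align}\label{eq:d}
\frac{d(X,U)}{\tau}\leq\|\Pi_XM^*\|_F=\|\Pi_XU\Sigma\|_F\leq\frac43\|\Pi_XL\|_F\leq2e,
\end{align}
where the first step uses $\sigma_{\min}(\Sigma)=1/\tau$ and the third uses $\sigma_{\min}(V^\top Y)\geq3/4$. Hence $X$ is good for $U$. By transposition, the same bounds hold for the step from $X$ to the next $Y$.

{\bf Induction.} It follows that all iterates are good. Let $e_j$ be the value of $e$ in half step $j$. By Eq.~\eqref{eq:e} and Eq.~\eqref{eq:d}, $e_1\leq1/4$ and $e_{j+1}\leq e_j/2+\nu$. Therefore $e_j\leq2^{-j-1}+2\nu$.

{\bf Final error.} We have $T\geq2$, and
\begin{align*}
\wt M-M^*=(\wh X_T-M^*Y_{T-1})Y_{T-1}^\top-M^*\Pi_{Y_{T-1}} .
\end{align*}
The first term has Frobenius norm $e_{2T-1}$. The second has Frobenius norm at most $2e_{2T-2}$, by the transposed form of Eq.~\eqref{eq:d}. So $\|\wt M-M^*\|_F\leq5\cdot4^{-T}+6\nu\leq\epsilon+6\nu$, as claimed. The rank is at most $k$ because $\wh X_T$ has $k$ columns.

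{\bf Running time.} A round of subspace iteration costs $O(\|W\|_0k+nk^2)$, and a call to \textsc{Clip} or \textsc{QR} costs $O(nk^2)$. Lemma~\ref{lem:solver} bounds the cost of the $2T$ calls to \textsc{Regress}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:syyz}]
Since $\alpha\leq1\leq\mu$, the hypothesis on $\gamma$ implies the first condition of Eq.~\eqref{eq:small}. The average row sum of $W$ is $\one^\top W\one/n\geq(1-\gamma)n\geq n/4$, so $\omega\leq2$. Hence the hypothesis on $\delta$ implies the second condition when $c\leq10^{-4}/2$.

Let $\eta=1/\poly(n)$ be the assumed lower bound on $\delta$, so that $\eta\leq\delta\leq10^{-4}/\tau$. In Theorem~\ref{thm:main} we may then take $q,J=O(\log n)$, $T=O(\log(1/\epsilon))$ and $p=1/(2n^3T)$, which gives the stated running time. With probability at least $1-3/n^2$,
\begin{align*}
\|\wt M-M^*\|\leq\|\wt M-M^*\|_F\leq30\,\alpha^{-1}\sqrt k\,\delta+\epsilon ,
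\end{align*}
and $\sqrt k\leq k\tau$.
\end{proof}

\end{document}
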